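# The exchange rate between measurement shots and training inputs in learning quantum models

Claude

*Autonomous unpublished manuscript*

## Abstract

A classical learner of a quantum model can spend its measurements on fresh inputs or on repeated shots at the same input. Guarantees for particular algorithms suggest that a repeated shot is never worth more than a fresh one. We determine, up to universal constants, how much repetition can be worth to the best learner of an arbitrary class of two-outcome models. At mean squared error $\varepsilon$, an input measured $N_s$ times, with $2\le N_s\le\varepsilon^{-1/2}$, is worth $\Theta\big(N_s^2\log(e/N_s^2\varepsilon)\big)$ single-shot inputs in the worst case. Two shots can therefore be worth $\log(1/\varepsilon)$ single ones, and repetition can reduce the total measurement budget by a factor of order $\varepsilon^{-1/2}$, but by no more. The upper bound comes from a black-box conversion of any multi-shot learner into a single-shot learner, and subclasses of single-qubit data re-uploading models attain it. The advantage falls to a constant when the outcome probabilities stay away from $0$ and $1$, or when the class is closed under readout noise.

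## I. Introduction

The output of a parameterized quantum model is an expectation value, and an experiment reveals it only through random measurement outcomes. A training set for a classical surrogate therefore has two sizes: the number $N_1$ of inputs and the number $N_s$ of shots per input. Both draw on the same device time, so one has to decide how to divide that time between them.

Gan, Huang, Gil-Fuster and Rebentrost [1] posed this problem in the framework of probabilistic concepts [2, 3]. For a kernel learner with a link function, they proved a risk bound in which $N_1$ can substitute for $N_s$ but not conversely. The bound is minimized at $N_s=1$ when changing the input is free, and at $N_s\propto\gamma^{2/3}$ when each change costs $\gamma$ shots. Catak [4] likewise found that single shots optimize a generalization bound for convex losses. Related results on repeated classical labels concern specific learners [5], generalized linear models [6], and the comparison of two classifiers [7]. All of these fix an algorithm, a model or a task.

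Repetition does, however, provide information that fresh inputs cannot. Single shots reveal only local averages of the outcome probability, whereas repeated shots also reveal its higher moments [8]. Speckle purity benchmarking relies on this fact [9], and a trade-off quadratic in the shot number has been found for a swap-test classifier of entanglement [10]. This leads to the question: *over all model classes and all learners, how many single-shot inputs can one input with $N_s$ shots be worth?*

We answer it up to universal constants for every $N_s\ge2$. At risk $\varepsilon$ the exchange rate is $G(N_s^2\varepsilon)/\varepsilon$, where

$$G(t)=(1+t)\log(1+t)-t\log t .$$

It is quadratic in $N_s$, up to a logarithm, until $N_s\approx\varepsilon^{-1/2}$. If the outcome probabilities are bounded away from $0$ and $1$, the rate drops to $\log(1+N_s\varepsilon)/\varepsilon\le N_s$. The single-shot recommendation of Ref. [1] thus holds, up to constants, for the optimal learner of every such class, while it can fail by a polynomial factor in general. We also determine the worst-case price of any fixed choice of $N_s$ when $\gamma>0$.

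The closest class-independent technique we know is that of Hopkins, Kane, Lovett and Mahajan [11], who run a learner on all labellings of a sample and validate the outputs. With least-squares validation it gives the rate $O(\varepsilon^{-1}\log N_s)$ here, which at $N_s=2$ is exponentially larger than the truth. Our conversion instead looks for labels that are consistent with the hypotheses they produce. Its analysis uses Catoni's idea of a prior that depends on the unknown distribution [12], in a sample-compression form [13]. The lower bounds build on the idea of hiding the identity of a function in small variations of its values [14], and on wiretap coding [15].

## II. Preliminaries

We first define the learning problem and the exchange rate, and then recall the circuits used in the lower bounds. Logarithms are natural. The letter $C$ denotes universal constants, and $\gtrsim$ and $\asymp$ hide universal factors.

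### A. Probabilistic concept learning with repeated shots

We consider models $f(x)=\operatorname{tr}(\rho(x)O)\in[0,1]$ read out by the two-outcome measurement $\{O,I-O\}$. After rescaling, this includes Pauli observables. From now on we write $k=N_s$.

A *$k$-shot example* is a pair $(x,Y)$ with $x\sim p$ and $Y\sim\mathrm{Bin}(k,f(x))$. A learner maps independent examples to a hypothesis $h$. As in Ref. [1], it is judged by the explicit risk

$$R(h)=\mathbb E_{x\sim p}\big[(h(x)-f(x))^2\big].$$

**Definition 1** (Learning problem). A *learning problem* $\mathcal P$ is a set of pairs $(p,f)$ on a common input space. It has *floor* $\eta$ if every $f$ takes values in $[\eta,1-\eta]$. We write $N_1(k,\varepsilon)$ for the least $n\ge1$ such that some learner, given $n$ $k$-shot examples, achieves $\mathbb E R(h)\le\varepsilon$ for every pair in $\mathcal P$.

This covers both known input distributions and distribution-free learning. A readout that flips each outcome with probability $\eta$ produces floor $\eta$.

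**Definition 2** (Exchange rate). The *exchange rate* is

$$\Gamma_\eta(k,\varepsilon)=\sup_{\mathcal P}\frac{N_1(1,2\varepsilon)}{N_1(k,\varepsilon)},$$

where $\mathcal P$ ranges over problems with floor $\eta$ and $N_1(k,\varepsilon)<\infty$.

Repetition can save more than a constant factor in measurements exactly when $\Gamma_\eta\gg k$. The results below remain true if the factor $2$ is replaced by any other constant larger than one, with $\varepsilon$ small enough.

### B. Single-qubit data re-uploading models

The model studied numerically in Ref. [1] is

$$f(x)=\big|\langle0|U_LR_X(x)U_{L-1}\cdots R_X(x)U_0|0\rangle\big|^2, \tag{1}$$

with arbitrary single-qubit gates $U_j$. These functions are exactly the trigonometric polynomials of degree at most $L$ with values in $[0,1]$. Indeed, by the Fejér–Riesz theorem such a function equals $|P(e^{ix})|^2$ with $\deg P\le L$. Every polynomial of degree at most $L$ bounded by one on the unit circle is a matrix entry of a product of $L+1$ fixed unitaries interleaved with $L$ copies of $\operatorname{diag}(e^{ix},1)$ [16, 17]. The last gate is $R_X(x)$ up to a phase and a change of basis.

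Consequently, *every problem on a finite input space can be realized within Eq. (1)*. Place the inputs at $x_j=2\pi j/(L+1)$, and let $F(x)=\big|\frac1{L+1}\sum_{m=0}^Le^{imx}\big|^2$. Since $\sum_jF(x-x_j)=1$, the polynomial $\sum_jg_jF(x-x_j)$ stays in $[0,1]$ and interpolates any values $g_j\in[0,1]$.

## III. Replacing repeated shots by fresh inputs

### A. Algorithm for single-shot conversion

Let $\mathcal A$ be a learner that takes $n$ $k$-shot examples. Averaging over its randomness and clipping its output do not increase the risk, so we assume that it is deterministic with values in $[0,1]$.

A single-shot learner cannot generate the data that $\mathcal A$ expects, because it does not know $f(x_i)$. It can, however, generate synthetic data from guesses $a_i$ of these values. We compare two guesses through the amplitudes they assign to the observed outcome $y\in\{0,1\}$:

$$d_1(a,c)=|\sqrt a-\sqrt c|,\qquad d_0(a,c)=|\sqrt{1-a}-\sqrt{1-c}|.$$

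Both are metrics bounded by one. Factoring a difference of squares gives

$$|a-c|\le2d_y(a,c),\qquad \mathbb E_{y\sim\mathrm{Ber}(c)}\,d_y(a,c)^2\le2(a-c)^2. \tag{2}$$

**Definition 3** (Simulator). Fix $n,k,\varepsilon,\eta$ and $\beta\in(0,1)$. A *simulator of size $T$* receives single-shot examples $Z=(x_i,y_i)_{i=1}^T$ and guesses $\boldsymbol a\in[\eta,1-\eta]^T$. It draws a *marking* from a distribution $Q_{\boldsymbol a}$ on a finite set, depending on $Z$ and continuously on $\boldsymbol a$. The marking selects $n$ of the inputs and attaches a count in $\{0,\dots,k\}$ to each, which yields a synthetic dataset $\tilde S$.

The simulator has *cost* $B$ if the following hold for every $(p,f)$ with floor $\eta$.

* **(S1)** Let $Z$ be drawn from $(p,f)$, let $a_i=f(x_i)$, and let $S$ be a true $k$-shot dataset of size $n$. Then $\mathbb E F(\tilde S)\le(1+\beta)\mathbb E F(S)$ for all $F\ge0$.
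* **(S2)** Let $c$ be $f$ clipped to $[\sqrt\varepsilon,1-\sqrt\varepsilon]$. There is a distribution $\Pi$ on markings, depending only on $Z$ and $f$, such that for all $\boldsymbol a$,
$$\mathrm{KL}(Q_{\boldsymbol a}\|\Pi)\le B\Big(\varepsilon+\frac1T\sum_{i=1}^Td_{y_i}(a_i,c(x_i))^2\Big).$$

---

**Algorithm 1: Single-shot conversion**

**Input:** a learner $\mathcal A$, a simulator of size $T$, parameters $\beta$ and $\eta$, and single-shot examples $(x_i,y_i)_{i=1}^N$.

1. For $\boldsymbol a\in[\eta,1-\eta]^N$, define a random pair $(I,h)$ as follows. Draw a uniform subset $I\subset\{1,\dots,N\}$ of size $T$, run the simulator on $(x_i,y_i,a_i)_{i\in I}$, and set $h=\mathcal A(\tilde S)$. Write $\mathbb E_{\boldsymbol a}$ for the average over this pair.
2. Find a minimizer $\hat{\boldsymbol a}$ of
$$\Phi(\boldsymbol a)=\mathbb E_{\boldsymbol a}\,\frac1{N-T}\sum_{i\notin I}\Big[(h(x_i)-y_i)^2+\beta\,d_{y_i}(a_i,h(x_i))^2\Big].$$

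**Output:** $\hat h=\mathbb E_{\hat{\boldsymbol a}}[h]$.

---

The first term of $\Phi$ is a validation error. The second asks that hypotheses trained on some of the guesses reproduce the remaining guesses. The algorithm uses no knowledge of the model class or of $p$.

**Theorem 1** (Single-shot conversion). *Let $k\ge2$, $0<\varepsilon\le1/16$, $0\le\eta\le1/4$ and $0<\delta\le1$, and put $\nu=\max\{\eta,\sqrt\varepsilon\}$. Let $W$ be either*

1. *$W=\varepsilon^{-1}\log(1+k\varepsilon/\nu)$, or*
2. *$W=k^2\log\big(e/(k^2\varepsilon)\big)$, provided that $k^2\varepsilon\le1$.*

*For every learner $\mathcal A$ using $n$ $k$-shot examples, Algorithm 1 with a suitable simulator uses $N\le C\delta^{-3}Wn$ single-shot examples. For every $(p,f)$ with floor $\eta$, its output satisfies*

$$\mathbb E R(\hat h)\le(1+\delta)\,\mathbb E R(\mathcal A(S))+\delta\varepsilon .$$

The proof is in App. A. The guarantee holds for each target separately, so $\hat h$ also inherits any ability of $\mathcal A$ to adapt to easy targets. The proof relies on the following lemma, proved in App. B.

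**Lemma 1.** *For either choice of $W$, there is a simulator whose size and cost are at most $CWn/\beta$.*

For the first choice, the simulator simply draws counts from $\mathrm{Bin}(k,a_i)$. Without a floor this costs $k/\sqrt\varepsilon$, because the event of exactly one success has Fisher information about $k/a$ as $a\to0$. That event can instead be borrowed from the real single-shot data, by attaching the count $1$ mainly to inputs where a success was observed. Near $a=0$, the larger counts have probabilities $O(k^2a^2)$ and Fisher information $O(k^2)$. This is the origin of the quadratic rate.

### B. The exchange rate between $N_1$ and $N_s$

Theorem 1 cannot be improved, even by a single-shot learner designed for the class at hand.

**Theorem 2** (Exchange rate). *Let $k\ge2$ and $0<\varepsilon\le1/256$. Then*

$$\Gamma_0(k,\varepsilon)\asymp\frac{G(k^2\varepsilon)}{\varepsilon}. \tag{3}$$

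*If $\sqrt\varepsilon\le\eta\le1/4$ and $k\ge1/\eta$, then*

$$\Gamma_\eta(k,\varepsilon)\asymp\frac{\log(1+k\varepsilon/\eta)}{\varepsilon}. \tag{4}$$

*For $2\le k<1/\eta$, Eq. (4) holds with a lower constant that depends on $\eta$. All the lower bounds are attained by subclasses of Eq. (1) with a known input distribution.*

The proof is in App. C, and Table I lists the regimes. In particular, $\Gamma_0(2,\varepsilon)\asymp\log(1/\varepsilon)$, so no fixed number of fresh inputs can replace a second shot for all classes and accuracies.

| Floor | Shots per input | Exchange rate |
|---|---|---|
| none | $2\le k\le\varepsilon^{-1/2}$ | $k^2\log\big(e/(k^2\varepsilon)\big)$ |
| none | $k\ge\varepsilon^{-1/2}$ | $\varepsilon^{-1}\log(ek^2\varepsilon)$ |
| $\eta\ge\sqrt\varepsilon$ | $1/\eta\le k\le\eta/\varepsilon$ | $k/\eta$ |
| $\eta\ge\sqrt\varepsilon$ | $k\ge\eta/\varepsilon$ | $\varepsilon^{-1}\log(ek\varepsilon/\eta)$ |

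*Table I. The worst-case value of one $k$-shot input, in single-shot inputs, up to universal constants.*

A class does not need a floor if the learner can create one without leaving the class.

**Corollary 1** (Classes closed under readout noise). *Suppose that $(p,f)\in\mathcal P$ implies $(p,0.9f+0.05)\in\mathcal P$. Then $N_1(1,2\varepsilon)\le Ck\,N_1(k,\varepsilon)$ for all $k$ and all $\varepsilon\le1/16$.*

*Proof.* The case $k=1$ is trivial. Otherwise, flip each observed outcome with probability $0.05$. This gives examples of $g=0.9f+0.05$, which belongs to the problem and has floor $0.05$. Theorem 1 with $\delta=1/4$ and $W\le20k$ learns $g$ to risk $1.5\varepsilon$. Undoing the affine map gives risk at most $1.5\varepsilon/0.81<2\varepsilon$ for $f$. ∎

The corollary applies to the set of all $[0,1]$-valued functions in any linear space containing the constants. This includes the full class of Eq. (1), for any depth and any input distribution.

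### C. Trade-offs under a measurement budget

Following Ref. [1], suppose that each new input costs $\gamma\ge0$ additional shots. The budget needed for risk $\varepsilon$ is then $N_{\rm tot}(k,\varepsilon)=(k+\gamma)N_1(k,\varepsilon)$. We compare a shot number fixed in advance with the best one for the problem.

**Corollary 2** (Price of fixing $N_s$). *Restrict to $\varepsilon\le1/256$.*

*(a) For $\gamma=0$ and fixed $\varepsilon$, the supremum of $N_{\rm tot}(1,2\varepsilon)/N_{\rm tot}(k,\varepsilon)$ over all $k$ and all problems is $\asymp\varepsilon^{-1/2}$.*

*(b) For $\gamma\ge0$, $l\ge1$ and $0<\eta\le1/4$, the supremum of $N_{\rm tot}(l,2\varepsilon)/N_{\rm tot}(k,\varepsilon)$ over all $k$, all $\varepsilon$ and all problems with floor $\eta$ is $\asymp(l+\gamma)/\eta$.*

The proof is in App. C. By part (b), a floor $\eta$ caps the benefit of repetition at order $1/\eta$ when $\gamma=0$. When $\gamma$ is large, no rule that depends only on $\gamma$ improves on single shots in the worst case by more than a constant. This includes $N_s\propto\gamma^{2/3}$ and $N_s\propto\gamma$. Any gain from such a rule has to come from the structure of the class.

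## IV. Quantum models that reward repetition

### A. A one-bit example

The gap in Corollary 2(a) already appears in a small example. Let $\varepsilon\le1/256$, $\mu=\sqrt{\varepsilon/2}$ and $M=\lceil\varepsilon^{-2}\rceil$. One input $x_0$ has probability $32\varepsilon$, and $f(x_0)=\theta\in\{0,1\}$. The remaining probability is spread uniformly over $M$ pairs of inputs. If $\theta=0$, then $f=\mu$ on all of them. If $\theta=1$, each pair carries the values $0$ and $2\mu$ in an unknown order.

Ten inputs with $\lceil10/\sqrt\varepsilon\rceil$ shots each suffice. Guess $\theta=1$ if some input other than $x_0$ returns only zeros. The guess is wrong with probability at most $\max\{10e^{-7},(9/16)^{10}\}<1/64$. Predicting the guess at $x_0$ and $\mu$ elsewhere gives expected risk at most $\mu^2+32\varepsilon/64=\varepsilon$.

Now take at most $1/(128\varepsilon)$ single-shot examples, with $\theta$ and the orders uniformly random. With probability at least $1/2$, the inputs miss $x_0$ and meet no pair twice. The data are then independent of $\theta$, so the expected risk is at least $\frac12\cdot32\varepsilon\cdot\frac14=4\varepsilon$.

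The two budgets are $O(\varepsilon^{-1/2})$ and $\Omega(\varepsilon^{-1})$. By Sec. II B, the example is a single-qubit circuit family of depth $O(\varepsilon^{-2})$.

### B. Speckle as a communication channel

The fluctuations in this example are too small to need learning, but their size reveals a part of the model that does need learning. To obtain sharp bounds, we treat such fluctuations as a channel.

**Definition 4** (Speckle). A *speckle* consists of a finite random variable $U$, an independent uniform $Z\in\mathbb Z_r$, and a function $V=v(U,Z)\in[\eta,1-\eta]$ with $\operatorname{Var}V\le\varepsilon$. Its *$l$-shot information* is the mutual information $I_l=I(U;Y_l)$, where $Y_l\sim\mathrm{Bin}(l,V)$.

**Lemma 2.** *Let $\eta\le1/4$, $l\ge1$, $\kappa\ge1$ and $\kappa\varepsilon\le1/128$. For every speckle with $I_k>0$ there is a problem with floor $\eta$, on a finite input space with a known distribution, such that*

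$$\frac{N_1(l,\kappa\varepsilon)}{N_1(k,\varepsilon)}\ge\frac{I_k}{100\,(64\kappa\varepsilon+I_l)} .$$

The proof is in App. C. If $\mathbb E[V|U]$ is constant, then $I_1=0$ and single shots learn nothing from the speckle. The lower bounds in Theorem 2 thus reduce to making $I_k$ large under a variance constraint.

## V. Discussion

Whether single shots are optimal depends on how the model class behaves near deterministic outcomes. For classes with a fixed floor, and for classes closed under readout noise, they are optimal up to a constant when $\gamma=0$. For general classes, repetition can be worth quadratically more, and Eq. (3) gives the limit of this effect. This is consistent with Ref. [1], whose statements concern the guarantee of one algorithm on a norm-bounded class.

The restriction to two outcomes is necessary. With outcomes $\{0,\frac12,1\}$, a speckle can modulate the probability of the middle outcome while the mean stays at $\frac12$. The variance constraint then disappears, and the proof of Lemma 2 gives an exchange rate of $\Omega(1/\varepsilon)$ already for two shots.

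Our results concern measurement cost only. Algorithm 1 averages over exponentially many synthetic datasets, and the circuits obtained from Lemma 2 are very deep. We have also not determined the joint dependence on $k$ and $\eta$ when $\sqrt\varepsilon\ll\eta\ll1/k$. It would be interesting to know whether standard ansätze with exponentially small outputs show the quadratic effect, and how the rate changes when the $k$ circuit calls at one input are made coherently.

## Appendix A: Proof of Theorem 1

Set $\beta=\delta/30$ and take the simulator of Lemma 1. Let $N'=\lceil3B/\beta^2\rceil$ and $N=T+N'$. Since $W\ge1/2$, we have $N\le C\delta^{-3}Wn$. The function $\Phi$ is continuous on a compact set, so a measurable minimizer exists.

We write $\langle g\rangle_I=\frac1{N'}\sum_{i\notin I}g_i$ and suppress $x_i$ and $y_i$ inside these brackets. The symbol $\mathbb E$ without a subscript refers to the data.

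**Exponential moment.** For a fixed $h$ with values in $[0,1]$, define

$$\ell_h=(h(x)-y)^2-(f(x)-y)^2,\qquad \psi_h=\ell_h-\beta\,d_y(h(x),f(x))^2 .$$

Then $|\ell_h|\le1$, $\mathbb E\ell_h=R(h)$ and $\mathbb E\ell_h^2\le4R(h)$. By Eq. (2), $\mathbb E\psi_h\ge(1-2\beta)R(h)$ and $\mathbb E\psi_h^2\le9R(h)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$\mathbb E e^{-\beta\psi_h}\le\exp\big(-\beta(1-11\beta)R(h)\big). \tag{A1}$$

**Change of measure.** Fix $I$ and condition on the examples indexed by $I$. This fixes the distribution $\Pi$ of (S2) and the hypothesis $h_m$ produced by each marking $m$. The other $N'$ examples remain independent. By Eq. (A1), the quantity

$$\Xi(m)=\beta N'\big[(1-11\beta)R(h_m)-\langle\psi_{h_m}\rangle_I\big]$$

satisfies $\mathbb E e^{\Xi(m)}\le1$. The Donsker–Varadhan inequality states that

$$\mathbb E_Q\Xi\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^{\Xi}$$

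for every $Q$, including one that depends on all the data. By Jensen's inequality, the last term has nonpositive expectation.

Take $Q$ to be the simulator's distribution for the guesses $(\hat a_i)_{i\in I}$, and call its divergence $\mathrm{KL}_I$. Averaging over $I$ gives

$$(1-11\beta)\,\mathbb E\,\mathbb E_{\hat{\boldsymbol a}}R(h)\le\mathbb E\,\mathbb E_{\hat{\boldsymbol a}}\langle\psi_h\rangle_I+\frac{\mathbb E\,\mathbb E_I\mathrm{KL}_I}{\beta N'} . \tag{A2}$$

**Bounding the divergence.** The numbers $d_{y_i}(\hat a_i,c(x_i))^2$ do not depend on $I$. Their mean inside $I$ and their mean outside $I$ therefore have the same average over $I$. By (S2), the choice of $N'$ and the triangle inequality,

$$\begin{aligned}
\frac{\mathbb E_I\mathrm{KL}_I}{\beta N'}&\le\frac\beta3\Big(\varepsilon+\mathbb E_I\langle d(\hat a,c)^2\rangle_I\Big)\\
&\le\frac{\beta\varepsilon}3+\beta\,\mathbb E_{\hat{\boldsymbol a}}\big\langle d(\hat a,h)^2+d(h,f)^2+d(f,c)^2\big\rangle_I .
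\end{aligned}$$

The term $d(h,f)^2$ cancels the one in $\psi_h$. Since $|f-c|\le\sqrt\varepsilon$, Eq. (2) bounds the expectation of $d(f,c)^2$ by $2\varepsilon$. With $\Phi_0=\frac1N\sum_i(f(x_i)-y_i)^2$, Eq. (A2) becomes

$$(1-11\beta)\,\mathbb E\,\mathbb E_{\hat{\boldsymbol a}}R(h)\le\mathbb E[\Phi(\hat{\boldsymbol a})-\Phi_0]+3\beta\varepsilon .$$

**Comparison with the true values.** The vector $\boldsymbol f=(f(x_i))_i$ is feasible, so $\Phi(\hat{\boldsymbol a})\le\Phi(\boldsymbol f)$. With these guesses, $h$ is independent of the examples outside $I$. Equation (2) and (S1) give

$$\mathbb E[\Phi(\boldsymbol f)-\Phi_0]\le(1+2\beta)\,\mathbb E\,\mathbb E_{\boldsymbol f}R(h)\le(1+4\beta)\,\mathbb E R(\mathcal A(S)).$$

By convexity, $R(\hat h)\le\mathbb E_{\hat{\boldsymbol a}}R(h)$. The theorem follows because $\frac{1+4\beta}{1-11\beta}\le1+\delta$ and $\frac{3\beta}{1-11\beta}\le\delta$. ∎

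## Appendix B: Proof of Lemma 1

### 1. The direct simulator

Take $T=n$ and draw independent counts from $\mathrm{Bin}(k,a_i)$. Property (S1) is immediate. For (S2) we choose a product distribution $\Pi$ and treat one coordinate, with guess $a\in[\eta,1-\eta]$ and clipped value $c\in[\nu,1-\nu]$. We use the standard bound

$$\mathrm{KL}\big(\mathrm{Bin}(k,a)\,\|\,\mathrm{Bin}(k,v)\big)\le\frac{k(a-v)^2}{v(1-v)}. \tag{B1}$$

If $k\varepsilon\le\nu$, take $\mathrm{Bin}(k,c)$ as the reference. By Eqs. (B1) and (2), the divergence is at most $C(k/\nu)d_y(a,c)^2$, and $k/\nu\le CW$.

If $k\varepsilon>\nu$, take the mixture of $\mathrm{Bin}(k,v)$ over $v\sim\mathcal N(c,\varepsilon)$, where $v$ is clipped to $[0,1]$ inside the binomial. By symmetry, assume $a\le1/2$. Let $\omega$ be uniform on $[a,a+\Delta]$, where $\Delta=\nu/(k\sqrt\varepsilon)<\sqrt\varepsilon\le1/4$.

On this interval, Eq. (B1) is at most $4k(v-a)^2/v\le4$. If $\nu=\sqrt\varepsilon$, this holds because $\Delta=1/k$. If $\nu=\eta$, it holds because $v\ge\eta$ and $k\Delta^2/\eta\le1$. Also,

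$$\mathrm{KL}\big(\omega\,\|\,\mathcal N(c,\varepsilon)\big)\le\log\frac{\sqrt{2\pi\varepsilon}}{\Delta}+1+\frac{(a-c)^2}{\varepsilon}.$$

Compare the joint law $\omega\otimes\mathrm{Bin}(k,a)$ of $v$ and the count with their joint law under the reference. The chain rule and data processing bound the divergence of the counts by

$$\log\frac{k\varepsilon}{\nu}+6+\frac{(a-c)^2}{\varepsilon}\le CW\big(\varepsilon+d_y(a,c)^2\big).$$

In both cases, summing over the coordinates gives $B\le CWn$.

### 2. The borrowing simulator

Assume $k^2\varepsilon\le1$ and put $\Lambda=\log\big(e/(k^2\varepsilon)\big)\ge1$. Since $2\log k\le k$,

$$\log\frac1{k\sqrt\varepsilon}\le\frac\Lambda2,\qquad\log\frac1\varepsilon\le k\Lambda. \tag{B2}$$

**Construction.** Let $b_j(a)=\binom kja^j(1-a)^{k-j}$. For $j\notin\{1,k-1\}$, set $q_a(j|y)=b_j(a)$. For $j\in\{1,k-1\}$, set

$$q_a(j|1)=ka^{j-1}(1-a)^{k-j+1},\qquad q_a(j|0)=ka^{j+1}(1-a)^{k-j-1}.$$

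These weights satisfy

$$a\,q_a(j|1)+(1-a)\,q_a(j|0)=b_j(a),\qquad \frac19\le\sum_jq_a(j|y)\le3k. \tag{B3}$$

For the lower bound, note that $b_1\le1/2$ when $k=2$, and that $b_1,b_{k-1}\le(1-1/k)^{k-1}\le4/9$ when $k\ge3$.

Take $T=\lceil576kn/\beta\rceil$. Independently for each $i$, mark example $i$ with the count $j$ with probability $q_{a_i}(j|y_i)/(8k)$, and otherwise leave it unmarked. Let $\mathcal E$ be the event that at least $n$ examples are marked. We define $Q_{\boldsymbol a}$ as this law conditioned on $\mathcal E$, and $\tilde S$ as the first $n$ marked inputs with their counts.

For every $Z$ and $\boldsymbol a$, the expected number of marks before conditioning is at least $T/(72k)\ge8n/\beta$. Its variance is at most its mean, so Chebyshev's inequality gives

$$\Pr(\mathcal E\mid Z)\ge1-\beta/2. \tag{B4}$$

**Property (S1).** Suppose that $a_i=f(x_i)$. Before conditioning, Eq. (B3) shows that each example independently yields the input $x$ and the mark $j$ with probability $p(dx)\,b_j(f(x))/(8k)$. Given the set of marked indices, the marked pairs are therefore independent true $k$-shot examples. By Eq. (B4), conditioning on $\mathcal E$ for each $Z$ multiplies probabilities by at most $1+\beta$.

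**Property (S2).** Define $\Pi$ by the same procedure, with weights $\pi_j=q_{c(x_i)}(j|y_i)+k\varepsilon$. These sum to at most $4k$. Let $\phi(s,t)=s\log(s/t)-s+t$. We use the inequalities

$$(\sqrt s-\sqrt t)^2\le\phi(s,t)\le\min\Big\{\frac{(s-t)^2}t,\ \Big(2+\log^+\frac st\Big)(\sqrt s-\sqrt t)^2\Big\}. \tag{B5}$$

These are standard; compare Ref. [18] for the last one. To check it, put $t=1$ and $s=z^2$. The difference of its two sides vanishes with its derivative at $z=1$. The second derivative is $-4\log z\ge0$ for $z\le1$, and $6-4/z-2/z^2\ge0$ for $z\ge1$.

In the next subsection we prove that, for $a\in[0,1]$ and $c\in[\sqrt\varepsilon,1-\sqrt\varepsilon]$,

$$\Sigma:=\sum_{j=0}^k\phi\big(q_a(j|y),\,q_c(j|y)+k\varepsilon\big)\le Ck^2\Lambda\big(\varepsilon+d_y(a,c)^2\big). \tag{B6}$$

Let $q$ and $\pi$ be the two total weights. The divergence for one example, before conditioning, equals

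$$\frac{\Sigma}{8k}+\phi\Big(1-\frac q{8k},\,1-\frac\pi{8k}\Big).$$

The second term is at most $2(q-\pi)^2/(8k)^2$. By Cauchy–Schwarz and Eq. (B5), $(q-\pi)^2\le2(q+\pi)\Sigma\le16k\Sigma$. The divergence for one example is therefore at most $\Sigma/k$.

By the chain rule and Eq. (B4), conditioning both laws on $\mathcal E$ at most doubles their divergence. Hence (S2) holds with $B=CTk\Lambda$, which is at most a constant times $Wn/\beta$.

### 3. Proof of Eq. (B6)

The weights obey $q_{1-a}(k-j|1-y)=q_a(j|y)$, so we may take $y=0$. Write $d=d_0(a,c)$. The modified weights are $q_a(1|0)=\frac2{k-1}b_2(a)$ and $q_a(k-1|0)=ka^k$. Using $\phi(s,t+t')\le\phi(s,t)+t'$ for $t'\ge0$, we obtain

$$\Sigma\le3\Sigma'+k^2\varepsilon+k\,\phi(a^k,c^k+\varepsilon),\qquad\Sigma'=\sum_{j\ne1}\phi\big(b_j(a),b_j(c)\big).$$

Let $m=\max\{a,c\}$. We bound $\Sigma'$ in two cases and then treat the last term.

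**The sum $\Sigma'$ when $m\ge1/(2k)$.** Restoring the term $j=1$ gives the divergence between two binomials, so

$$\Sigma'\le k\phi(a,c)+k\phi(1-a,1-c).$$

By Eqs. (B2) and (B5), the second term is at most $k(2+k\Lambda/2)d^2\le2k^2\Lambda d^2$. For the first, $\log^+(a/c)\le\log(m/\sqrt\varepsilon)\le km+\Lambda$. Therefore

$$k\phi(a,c)\le\frac{2+km+\Lambda}{km}\,k^2(a-c)^2\le7k^2\Lambda(a-c)^2 .$$

**The sum $\Sigma'$ when $m<1/(2k)$.** Now $(1-c)^k\ge1/2$, so the term $j=0$ is at most $2k^2(a-c)^2$.

For $j\ge2$ we have $b_j(a)/b_j(c)\le2(k\sqrt\varepsilon)^{-j}$, so the factor $2+\log^+$ in Eq. (B5) is at most $2j\Lambda$. For $0<t\le m$,

$$\Big|\frac{d}{dt}\sqrt{b_j(t)}\Big|=\sqrt{b_j(t)}\,\frac{|j-kt|}{2t(1-t)}\le\frac{j\,k^{j/2}\,t^{j/2-1}}{\sqrt{j!}}\le\frac{jk}{\sqrt{j!}} .$$

These terms thus sum to at most $2k^2\Lambda(a-c)^2\sum_jj^3/j!$. In both cases, Eq. (2) gives $\Sigma'\le Ck^2\Lambda d^2$.

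**The last term.** Put $H=(a^{k/2}-c^{k/2})^2$ and $\lambda=\log^+\frac{a^k}{c^k+\varepsilon}$. By Eq. (B2), $\lambda\le k\Lambda$. By Eq. (B5),

$$\phi(a^k,c^k+\varepsilon)\le2(2+\lambda)(H+\varepsilon).$$

On $[0,1]$, the squared derivative of $z\mapsto(1-z^2)^{k/2}$ is $k^2z^2(1-z^2)^{k-2}\le2k$. Hence $H\le2kd^2$.

It remains to bound $\lambda H$, which vanishes unless $a>c$. For $a>c$, the convexity of $t^{k/2}$ gives

$$\sqrt H\le\frac{a-c}{1-c}\le\frac{2d}{\sqrt{1-c}} .$$

Moreover, $\lambda\le2(1-c)k\Lambda$. For $c<1/2$ this follows from $\lambda\le k\Lambda$, and for $c\ge1/2$ from $\lambda\le k\log(1/c)\le2k(1-c)$.

Thus $\lambda H\le8k\Lambda d^2$, and $\phi(a^k,c^k+\varepsilon)\le Ck\Lambda(d^2+\varepsilon)$. This proves Eq. (B6) and Lemma 1. ∎

## Appendix C: Lower bounds

### 1. Proof of Lemma 2

Let $w=64\kappa\varepsilon\le1/2$, and let $D$ and $M$ be large integers. There are two kinds of inputs.

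* With total probability $w$, the input is a uniform index $i\in\{1,\dots,D\}$.
* With probability $1-w$, it is a triple $(\boldsymbol u,j,z)$ with independent components. The vector $\boldsymbol u=(u_\theta)_{\theta\in\{0,1\}^D}$ consists of independent copies of $U$. The tag $j$ is uniform in $\{1,\dots,M\}$, and $z$ is uniform in $\mathbb Z_r$.

The targets are indexed by $\theta\in\{0,1\}^D$ and by shifts $\sigma\in\mathbb Z_r^M$:

$$f_{\theta,\sigma}(i)=\frac14+\frac{\theta_i}2,\qquad f_{\theta,\sigma}(\boldsymbol u,j,z)=v(u_\theta,z+\sigma_j).$$

**Learning with $k$ shots.** We use Shannon's random-coding argument. Take $n=\lceil4D/I_k\rceil$ examples. For each candidate $\theta'$, let $s(\theta')$ be the sum, over the examples whose input is a triple, of

$$\log\frac{\Pr(Y_k=Y\mid U=u_{\theta'})}{\Pr(Y_k=Y)} .$$

For every $\sigma$, the pair $(u_\theta,Y)$ has the law of $(U,Y_k)$. The true score therefore has mean $n(1-w)I_k\ge2D$. By the law of large numbers, it exceeds $D$ with probability tending to one as $D\to\infty$.

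For $\theta'\ne\theta$, the symbol $u_{\theta'}$ is independent of $Y$, so $\mathbb E e^{s(\theta')}=1$. The probability that any wrong score exceeds $D$ is thus at most $2^De^{-D}$.

The learner decodes $\theta$ by the largest score, uses it on the indices, and predicts $\mathbb E V$ on the triples. Its expected risk is at most $(1-w)\varepsilon+o(1)$, uniformly in $\theta$, $\sigma$ and $M$. Hence $N_1(k,\varepsilon)\le5D/I_k$ for large $D$.

**Learning with $l$ shots.** Suppose that $N=\lfloor D/(20(w+I_l))\rfloor$ examples suffice for risk $\kappa\varepsilon$. Draw $\theta$ and $\sigma$ uniformly, and estimate $\theta_i$ by thresholding $h(i)$ at $1/2$. Each wrong bit contributes at least $w/(16D)$ to the risk. The expected fraction of wrong bits is therefore at most $1/4$.

Compare this with an ideal experiment in which every example receives its own independent shift. The two experiments can be coupled to agree unless two tags coincide, which has probability at most $N^2/M$. For $M\ge20N^2$, the expected fraction of wrong bits in the ideal experiment is at most $0.3$. Fano's inequality, applied to each bit, gives

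$$I(\theta;\text{data})\ge D\big(\log2-H_2(0.3)\big)>0.08\,D,$$

where $H_2$ is the binary entropy.

On the other hand, the ideal examples are independent given $\theta$, and their inputs are independent of $\theta$. An index contributes at most $\log 2$ to the mutual information. A triple contributes $I(\theta;Y|\boldsymbol u)\le I(\theta,\boldsymbol u;Y)=I_l$. Thus

$$I(\theta;\text{data})\le N(w+I_l)\le0.05\,D,$$

a contradiction. Since a learner may discard examples, $N_1(l,\kappa\varepsilon)\ge D/(20(w+I_l))$. Dividing the two bounds proves the lemma. ∎

### 2. Three speckles

In each construction $\mathbb E[V|U]$ is constant, so $I_1=0$. As before, $\nu=\max\{\eta,\sqrt\varepsilon\}\le1/4$.

**(a) Rare spikes.** Let $\eta=0$ and $k^2\varepsilon\le c_0$, where $c_0<1$ is a small universal constant. Put $r=\lfloor1/(k\sqrt\varepsilon)\rfloor$ and $U\sim\mathrm{Ber}(1/r)$, and set

$$v(0,z)=\sqrt\varepsilon,\qquad v(1,z)=r\sqrt\varepsilon\,\mathbf 1\{z=0\}.$$

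Then $\operatorname{Var}V\le\varepsilon$, and the spike height lies in $[1/(2k),1/k]$. Consequently,

$$\Pr(Y_k\ge2\mid U=1)\ge\frac1r\binom k2\frac{(1-1/k)^{k-2}}{4k^2}\ge\frac1{48r},$$

while $\Pr(Y_k\ge2)\le\binom k2\mathbb E V^2\le k^2\varepsilon\le r^{-2}$.

In the mutual information, keep only the term $U=1$ and apply data processing to the event $Y_k\ge2$. Using $\phi(s,t)\ge s\log\frac s{et}$, we obtain, for small enough $c_0$,

$$I_k\ge\frac1{48r^2}\log\frac r{48e}\gtrsim k^2\varepsilon\log\frac e{k^2\varepsilon}. \tag{C1}$$

**(b) Two contrasts.** Suppose that $k\nu\ge\alpha$ for some $\alpha\in(0,1]$. Put $\mu=2\nu$, $\tau=\sqrt{\alpha\nu/k}\le\nu$ and $\varrho=\min\{1/2,\varepsilon/\tau^2\}$. Take $r=2$, $U\sim\mathrm{Ber}(\varrho)$ and

$$v(u,z)=\mu+(-1)^zu\tau .$$

The values lie in $[\nu,3\nu]\subset[\eta,1-\eta]$, and $\operatorname{Var}V\le\varepsilon$.

The likelihood ratio of $l$ shots $y_1,\dots,y_l$ under $U=1$ against $U=0$ depends only on their sum. It equals

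$$\mathcal L_l=\frac12\prod_i(1+\zeta_i)+\frac12\prod_i(1-\zeta_i),\qquad\zeta_i=\frac{\tau(y_i-\mu)}{\mu(1-\mu)} .$$

Under $U=0$, the $\zeta_i$ are independent, centred and bounded by $1/2$. Their variance $\xi$ satisfies $\alpha/2\le k\xi\le\alpha$. For $l\le k$ it follows that

$$\binom l2\xi^2\le\mathbb E(\mathcal L_l-1)^2=\frac{(1+\xi)^l+(1-\xi)^l}2-1\le(l\xi)^2 .$$

Also, $\mathbb E\mathcal L_k^4\le(1+9\xi)^k\le e^9$. Hölder's inequality gives

$$\mathbb E|\mathcal L_k-1|\ge\frac{[\mathbb E(\mathcal L_k-1)^2]^{3/2}}{[\mathbb E(\mathcal L_k-1)^4]^{1/2}}\gtrsim\alpha^3 .$$

Since $\varrho\le1/2$, the law of $Y_k$ given $U=1$ has total variation distance $\gtrsim\alpha^3$ from the law of $Y_k$. Pinsker's inequality then bounds $I_k$ from below. For an upper bound, using the law under $U=0$ as a reference gives $I_l\le\varrho\,\mathbb E(\mathcal L_l-1)^2$. Together,

$$I_k\gtrsim\alpha^6\min\Big\{1,\frac{k\varepsilon}\nu\Big\},\qquad I_l\le\frac{\varepsilon l^2}{k\nu}\quad(l\le k). \tag{C2}$$

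**(c) Many contrasts.** Suppose that $J=\lfloor\sqrt{k\varepsilon/(24\nu)}\rfloor\ge16$. Take $r=2$, let $U$ be uniform on $\{1,\dots,J\}$, and set

$$v(u,z)=2\nu+(-1)^zu\sqrt\varepsilon/J .$$

Again the values lie in $[\nu,3\nu]$ and $\operatorname{Var}V\le\varepsilon$.

Rounding $J|Y_k/k-2\nu|/\sqrt\varepsilon$ recovers $U$ unless $|Y_k/k-V|\ge\sqrt\varepsilon/(2J)$. By Chebyshev's inequality, this event has probability at most $12\nu J^2/(k\varepsilon)\le1/2$. Fano's inequality gives

$$I_k\ge\tfrac12\log J-\log2\gtrsim\log(1+k\varepsilon/\nu). \tag{C3}$$

### 3. Proof of Theorem 2

We have $G(t)\asymp t\log(e/t)$ for $t\le1$, and $G(t)\asymp\log(1+\sqrt t)$ for $t\ge c_0$. The upper bounds therefore follow from Theorem 1 with $\delta=1/2$.

For the lower bounds, Lemma 2 with $l=1$ and $\kappa=2$ gives $\Gamma_\eta\gtrsim I_k/\varepsilon$ for each speckle above. If $\eta=0$ and $k^2\varepsilon\le c_0$, use Eq. (C1).

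In all other cases $k\nu\ge\alpha$, with the following choices of $\alpha$:

* $\alpha=\sqrt{c_0}$ for Eq. (3);
* $\alpha=1$ for Eq. (4);
* $\alpha=2\eta$ for the extension of Eq. (4) to $k<1/\eta$.

Use Eq. (C3) when $J\ge16$. Otherwise $k\varepsilon/\nu$ is bounded by a universal constant, and we use Eq. (C2). Either way, $I_k\gtrsim\alpha^6\log(1+k\varepsilon/\nu)$, as required.

The input spaces are finite, so Sec. II B realizes these problems within Eq. (1). ∎

### 4. Proof of Corollary 2

For part (a), Theorem 2 gives $\Gamma_0(k,\varepsilon)/k\asymp\varepsilon^{-1/2}G(t)/\sqrt t$ for $k\ge2$, where $t=k^2\varepsilon$. The function $G(t)/\sqrt t$ is bounded, and it is of order one at $k=\lceil\varepsilon^{-1/2}\rceil$. For $k=1$ the ratio is at most one.

For part (b), an $l$-shot example can be reduced to a single-shot example by drawing an outcome from $\mathrm{Ber}(Y/l)$. Theorem 1 then gives

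$$N_1(l,2\varepsilon)\le N_1(1,2\varepsilon)\le C\,\frac k\eta\,N_1(k,\varepsilon),$$

which also holds trivially for $k=1$. Multiplying by $(l+\gamma)/(k+\gamma)$ proves the upper bound.

For the lower bound, choose $k\ge\max\{l^2/\eta,\gamma\}$ and $\varepsilon\le\min\{\eta/k,1/256\}$, so that $\nu=\eta$. Speckle (b) with $\alpha=1$ has $I_l\le\varepsilon$ and $I_k\gtrsim k\varepsilon/\eta$. Lemma 2 with $\kappa=2$ gives a problem with

$$\frac{N_{\rm tot}(l,2\varepsilon)}{N_{\rm tot}(k,\varepsilon)}\gtrsim\frac k\eta\cdot\frac{l+\gamma}{k+\gamma}\ge\frac{l+\gamma}{2\eta}. \qquad ∎$$
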